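# Sparsest Orthogonal Null Bases of Generic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse orthogonal null basis problem asks for mutually orthogonal vectors that span the null space of a real $t\times n$ matrix $A$ of rank $t<n$, and that have as few nonzeros as possible. Coleman and Pothen raised it in 1984. They showed that the greedy strategy fails, and suggested a divide-and-conquer construction.

We prove that if $A$ is dense and generic (its entries are algebraically independent), then every orthogonal null basis has at least $(1-o(1))\,nt\ln(n/t)$ nonzeros as $n/t\to\infty$. Divide and conquer gives $nt\log_2(n/t)+O(nt)$ nonzeros, so the optimum has order $nt\log(n/t)$. The natural logarithm is sharp. Using free Lie algebras, we construct open sets of matrices that have orthogonal null bases with $(1+o(1))\,nt\ln(n/t)$ nonzeros as both $t$ and $n/t$ tend to infinity. In this limit, the worst approximation ratio of divide and conquer on dense generic matrices is exactly $1/\ln 2$. Versions of the lower bound hold for wide blocks inside generic sparse matrices, and for discrete orthogonal bases with vanishing moments on generic nodes.

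## 1. Introduction and Overview

Null space methods minimize a function subject to $Ax=b$ by working in coordinates supplied by a basis $N$ of the null space of $A$. Two properties of $N$ are desirable. A sparse basis is cheap to store and apply. An orthonormal basis does not worsen the conditioning of the reduced problem. We study how far these properties are compatible.

Throughout, $A$ is a real $t\times n$ matrix of rank $t<n$, and $|N|$ is the number of nonzeros in a matrix $N$. The Orthogonal Null Space Problem is:

> (ONSP) Among the null bases $N$ of $A$ whose columns are mutually orthogonal, find one that minimizes $|N|$.

We denote the minimum by $\operatorname{opt}(A)$. Scaling a column does not change its zeros, so we take all orthogonal bases to be orthonormal.

Coleman and Pothen (1984) proved that a greedy algorithm characterizes sparsest null bases when orthogonality is not required. In their Section 12 they showed that this characterization fails for (ONSP), and left open how sparsest orthogonal bases can be recognized or built. They proposed treating small groups of columns first and then merging the groups in pairs. We call this the *halving algorithm*.

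Call $A$ *generic* if its nonzero entries are algebraically independent over $\mathbb Q$, and *dense* if it has no zero entry. Nonzeros drawn from a joint probability density are generic with probability one. For a dense generic matrix, a sparsest unrestricted null basis has $(t+1)(n-t)$ nonzeros. Brualdi, Friedland, and Pothen (1995) describe all such bases.

Less has been known about orthogonal bases. Cheon and Shader (2000a) solved the dense case $t=1$, where the optimum is $n\log_2 n+O(n)$. Their work on orthogonal matrices with several full columns (2000b) gives a lower bound of about $n\log_2(n/t)$ for general $t$. Thus the best earlier lower bound known to us has order $n(t+\log(n/t))$, while the halving algorithm has order $nt\log(n/t)$. We recall the optimality of the latter being conjectured in the early literature (see Pothen (1984), Coleman and Pothen (1987), and Gilbert and Heath (1987)), although we have not checked the exact form of that conjecture. We show that halving has the right order on every dense generic matrix, and that for $t\ge2$ it does not always have the right constant.

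Section 2 analyzes the halving algorithm. Section 3 proves an inequality on the supports of mutually orthogonal subspaces.

Section 4 contains the lower bound. For $y>1$, put
$$\varphi(y)=\ln y-3\ln(1+\ln y)-3 .$$
Suppose a set of columns of a generic matrix has $\tau$ nonzeros, all lying in $r$ rows, with $\tau>r^2$. We prove that the corresponding rows of every orthogonal null basis contain at least $\tau\,\varphi(\tau/r^2)$ nonzeros. For every dense generic matrix this gives
$$nt\,\varphi(n/t)\;\le\;\operatorname{opt}(A)\;\le\;nt\,\bigl(\log_2(n/t)+2\bigr). \tag{1}$$
The main step replaces individual rows of the basis by whole subspaces, while keeping most pairs orthogonal. This is what makes the factors $t$ and $\log(n/t)$ multiply.

Sections 5 and 6 show that the left side of (1) is asymptotically attained, on suitable open sets of matrices, when $t$ and $n/t$ both grow. Section 5 constructs a way to merge many groups of columns at once that is cheaper than merging them in pairs. Section 6 makes this construction stable under perturbation of $A$. Section 7 lists what remains open.

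## 2. Orthogonal Null Bases from Trees

For a set $S$ of columns, let $A_S$ be the corresponding submatrix, and let $V(S)$ be the space of null vectors of $A$ supported in $S$. Then $\dim V(S)=|S|-\operatorname{rank}A_S$.

A *column tree* is a rooted tree whose nodes are sets of columns. The root contains all the columns, and each internal node is the disjoint union of its children.

**Lemma 2.1.** *(Tree Lemma) Given a column tree, there is an orthogonal null basis to which each node $S$ contributes $\nu(S)$ vectors supported in $S$. For a leaf, $\nu(S)=|S|-\operatorname{rank}A_S$. For a node with children $S_1,\dots,S_k$,*
$$\nu(S)=\sum_{j=1}^k\operatorname{rank}A_{S_j}-\operatorname{rank}A_S .$$

**Proof:** At a leaf, choose an orthonormal basis of $V(S)$. At an internal node, the subspaces $V(S_j)$ of $V(S)$ have disjoint supports and so are mutually orthogonal. Choose an orthonormal basis for the orthogonal complement of their sum in $V(S)$. By induction, the vectors chosen at and below $S$ form an orthonormal basis of $V(S)$. ∎

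**Algorithm 2.1 (Halving Algorithm).**

1. [split] Starting from the set of all columns, split each set with more than $t$ columns into two sets whose sizes differ by at most one.
2. [merge] Apply the construction of Lemma 2.1 to the resulting tree.

**Theorem 2.2.**

(a) *Algorithm 2.1 gives $|N|\le nt(\log_2(n/t)+2)$.*

(b) *If $A$ is dense and generic, every basis produced by Algorithm 2.1 has $|N|\ge nt(\log_2(n/t)-3)$.*

(c) *If $A$ has $\tau$ nonzeros and no zero column, there is a column tree that gives $|N|\le\tau\lceil\log_2n\rceil+nt^2$.*

**Proof:** (a) Every node has $\nu(S)\le t$, and every column lies in at most $\lceil\log_2(n/t)\rceil+1$ nodes.

(b) Let $h=\lfloor\log_2(n/t)\rfloor$. A node $S$ of depth less than $h$ has two children $S_1,S_2$, each with at least $t$ columns. Hence $\nu(S)=t$.

A vector chosen at $S$ is orthogonal to $V(S_j)$, so its restriction to $S_j$ lies in the row space of $A_{S_j}$. Neither restriction is zero, since otherwise the vector would lie in $V(S_1)$ or $V(S_2)$. Every $t$ columns of $A$ are independent, so each restriction has fewer than $t$ zeros. Thus $S$ contributes at least $t(|S|-2t)$ nonzeros. There are fewer than $n/t$ such nodes, and the total is at least $nth-2nt$.

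(c) Split the columns according to whether they have a nonzero in row 1, then in row 2, and so on through row $t$. The columns in each resulting class have the same zeros. Halve each class repeatedly down to single columns.

Consider a column with $w$ nonzeros. It lies in at most $t$ nodes split by the first rule, each with $\nu\le t$. It lies in at most $\lceil\log_2n\rceil$ nodes split by the second rule, each with $\nu\le w$. The leaves have $\nu=0$. Summing over the columns gives the bound. ∎

When the rows of $A$ are polynomials evaluated at $n$ points, null vectors are vectors with vanishing moments. In that setting the tree construction is the one underlying the bases of Alpert, Beylkin, Coifman, and Rokhlin (1993), those of Tausch and White (2003), and the samplets of Harbrecht and Multerer (2021).

## 3. An Inequality for Orthogonal Subspaces

An orthonormal null basis satisfies
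$$NN^T+A^T(AA^T)^{-1}A=I. \tag{2}$$
So the rows of $N$ become mutually orthogonal after each is extended by $t$ coordinates.

For a dense matrix with $t=1$, this already gives a lower bound. After sign changes, any two rows of $N$ have a negative inner product, and hence have opposite signs in some column. If row $i$ has $d_i$ nonzeros, the argument of Hansel (1964) gives $\sum_i2^{-d_i}\le1$.

For larger $t$ we need a statement about subspaces, and we prove it by counting dimensions. Give $\mathbb R^m\oplus\mathbb R^r$ the inner product
$$\langle(x,a),(y,b)\rangle=x^Ty+a^TGb, \tag{3}$$
where $G$ is positive definite. Let $\pi$ be the projection onto $\mathbb R^r$. For $T\subseteq\{1,\dots,m\}$, let $\mathbb R^T$ be the corresponding coordinate subspace of $\mathbb R^m$.

**Lemma 3.1.** *(Sharing Lemma) Let $E_i\subseteq\mathbb R^{T_i}\oplus\mathbb R^r$, for $i$ in a finite set $I$, be mutually orthogonal subspaces. Put $e_i=\dim\pi(E_i)$. Then for every $x\ge1$,*
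$$\sum_{i\in I}|T_i|\;\ge\;\Bigl(\sum_{i\in I}e_i\Bigr)\ln x-rx .$$

**Proof:** By passing to subspaces, we may assume that $\pi$ is injective on each $E_i$, so that $\dim E_i=e_i$.

Fix $K\subseteq I$. Call a coordinate of $\mathbb R^m$ *shared* if it lies in $T_i$ for at least two $i\in K$, and *private* if it does so for exactly one. We claim that
$$\#\{\text{shared coordinates}\}\;\ge\;\sum_{i\in K}e_i-r. \tag{4}$$

Let $v=\sum_{i\in K}v_i$ with $v_i\in E_i$. Suppose that $\pi(v)=0$ and that $v$ vanishes on the shared coordinates. Let $v_i'$ be the restriction of $v_i$ to the private coordinates. Then $v=\sum_iv_i'$, and therefore
$$\|v_i\|^2=\langle v,v_i\rangle=\|v_i'\|^2 .$$
Hence $v_i=v_i'$. In particular $\pi(v_i)=0$, so $v_i=0$. Thus a vector of the direct sum $\bigoplus_{i\in K}E_i$ is determined by its shared coordinates and its image under $\pi$. This proves (4).

Now put each $i\in I$ into $K$ independently with probability $p$. Let $s_j$ be the number of sets $T_i$ that contain coordinate $j$. That coordinate is shared with probability $f_{s_j}(p)$, where
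$$f_s(p)=\sum_{k=2}^{s}(k-1)\,p^2(1-p)^{k-2}.$$
The $k$-th term is the probability that the second success occurs at trial $k$. After division by $p^2$, each term has integral 1 over $[0,1]$. So $\int_0^1f_s(p)\,p^{-2}\,dp\le s$.

Taking expectations in (4) and integrating, we obtain
$$\sum_i|T_i|=\sum_js_j\;\ge\;\int_{1/x}^1\frac{p\sum_ie_i-r}{p^2}\,dp=\Bigl(\sum_ie_i\Bigr)\ln x-r(x-1).$$
∎

Applied directly to the extended rows in (2), the lemma has $e_i\le1$ and gives only about $n\ln(n/t)$. The next section shows how genericity raises $e_i$ to nearly $t$.

## 4. The Lower Bound

**Theorem 4.1.** *(Lower Bound Theorem) Let $C$ be a set of columns of $A$ whose $\tau$ nonzeros are algebraically independent and lie in $r$ rows, where $\tau>r^2$. In every orthogonal null basis of $A$, the rows indexed by $C$ contain at least $\tau\,\varphi(\tau/r^2)$ nonzeros.*

No genericity is required outside $C$, and the bounds for disjoint sets of columns can be added.

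The same proof applies to matrices with far fewer independent parameters.

**Theorem 4.2.** *(Vanishing Moment Theorem) Let $p_1,\dots,p_t$ be linearly independent polynomials in $k$ variables with rational coefficients. Let $x_1,\dots,x_n\in\mathbb R^k$ have jointly algebraically independent coordinates, where $n>t^2$. Then the $t\times n$ matrix $A=(p_j(x_i))$ satisfies*
$$\operatorname{opt}(A)\ge nt\,\varphi(n/t^2).$$

We first develop the field theory needed. All fields in this section are subfields of $\mathbb R$ of finite transcendence degree over $\mathbb Q$. We write $\operatorname{td}(K/F)$ for the transcendence degree of $K$ over $F$, and $\operatorname{td}F$ for $\operatorname{td}(F/\mathbb Q)$. For a real vector $a$, the field $F(a)$ is obtained by adjoining its entries, and $\dim_Fa$ is the dimension of the $F$-linear span of its entries. A basis of this span generates $F(a)$ over $F$, so
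$$\dim_Fa\ge\operatorname{td}(F(a)/F).$$

To treat both theorems together, set $\rho=1$ in Theorem 4.1. In Theorem 4.2, let $C$ contain all the columns, and set $r=t$, $\tau=nt$, and $\rho=t$. In either case, for $i\in C$ let $a_i\in\mathbb R^r$ be column $i$ restricted to the $r$ rows, and let $w_i$ be its number of nonzeros. Then $\dim_Fa_i\le w_i\le r$ and $\sum_{i\in C}w_i=\tau$.

**Lemma 4.3.** *For every field $F$,*
$$\sum_{i\in C}(w_i-\dim_Fa_i)\le\rho\operatorname{td}F.$$

**Proof:** Suppose vectors $y_i$ have $M$ entries in all, and these entries are algebraically independent over $\mathbb Q$. Then
$$\sum_i\operatorname{td}(F(y_i)/F)\;\ge\;\operatorname{td}\bigl(F(y_i:i\in C)/F\bigr)\;\ge\;M-\operatorname{td}F. \tag{5}$$

For Theorem 4.1, let $y_i$ list the nonzeros of $a_i$. The lemma follows at once.

For Theorem 4.2, take $y_i=x_i$. By (5), all but at most $\operatorname{td}F$ of the points have coordinates that are algebraically independent over $F$. The polynomials remain linearly independent over $F$, so $\dim_Fa_i=t$ at each such point. Each remaining point contributes at most $t$ to the sum. ∎

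Two extensions $K,K'$ of $F$ are *linearly disjoint* over $F$ if the following holds. Whenever $\theta_\alpha\in K$ are linearly independent over $F$, and $\theta'_\beta\in K'$ are linearly independent over $F$, the products $\theta_\alpha\theta'_\beta$ are linearly independent over $F$.

We use one standard fact (Lang (2002), Chapter VIII, §4): a regular extension is linearly disjoint from any extension from which it is free. In characteristic zero, this gives the following criterion.

> If $F$ is algebraically closed in $K$, and $\operatorname{td}(KK'/K')=\operatorname{td}(K/F)<\infty$, then $K$ and $K'$ are linearly disjoint over $F$.

The next lemma shows that adjoining a few vectors to the ground field makes most pairs of vectors independent.

**Lemma 4.4.** *(Decoupling Lemma) Let $q_i$, for $i$ in a finite set $U$, be real vectors with $\operatorname{td}\mathbb Q(q_i)\le D_i\le D$. Let $F_0$ be a field, and let $\Delta>0$. There is a field $F\supseteq F_0$ with*
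$$\operatorname{td}F\le\operatorname{td}F_0+\frac D\Delta\sum_{i\in U}D_i,$$
*and a partition of $U$ into at most $\Delta+1$ classes, such that $F(q_i)$ and $F(q_k)$ are linearly disjoint over $F$ whenever $i\ne k$ lie in the same class.*

**Proof:** Say that distinct indices $i,k$ are *coupled* over a field $K$ if
$$\operatorname{td}\bigl(K(q_i,q_k)/K\bigr)<\operatorname{td}\bigl(K(q_i)/K\bigr)+\operatorname{td}\bigl(K(q_k)/K\bigr).$$
This relation is symmetric. It says that adjoining $q_k$ to $K$ lowers the transcendence degree of $q_i$ by at least one.

Start with $K=F_0$. As long as some index $k$ is coupled to more than $\Delta$ others, replace $K$ by $K(q_k)$. Consider the nonnegative quantity
$$\sum_{i\in U}\operatorname{td}\bigl(K(q_i)/K\bigr).$$
It is initially at most $\sum_iD_i$. No term ever increases, and each step lowers the sum by more than $\Delta$. Hence there are at most $\sum_iD_i/\Delta$ steps. Each step raises $\operatorname{td}K$ by at most $D$.

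At the end, the graph of coupled pairs has maximum degree at most $\Delta$. Color it properly with at most $\Delta+1$ colors, and take the color classes as the partition.

Let $F$ be the field of all real numbers algebraic over the final $K$. Passing from $K$ to $F$ changes no transcendence degree. The field $F$ is algebraically closed in $\mathbb R$, and hence in each $F(q_i)$. The criterion above now applies to every uncoupled pair. ∎

This lemma is an algebraic counterpart of the conditioning argument for random variables used by Montanari (2008) and by Raghavendra and Tan (2012). Transcendence degree takes the place of entropy. Since it is an integer, we obtain exact independence for most pairs.

We next turn a vector into a subspace. Given $q\in\mathbb R^m\oplus\mathbb R^r$ and a field $F$, choose a basis $\theta_1,\dots,\theta_s$ of the $F$-linear span of the entries of $q$. Write
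$$q=\sum_{\alpha=1}^s\theta_\alpha v_\alpha,\qquad v_\alpha\in F^m\oplus F^r.$$
Let $E_F(q)$ be the real span of the vectors $v_\alpha$.

**Lemma 4.5.**

(a) *If a coordinate of $q$ is zero, that coordinate vanishes on $E_F(q)$.*

(b) *$\dim\pi(E_F(q))=\dim_F\pi(q)$.*

(c) *Suppose that the matrix $G$ in (3) has entries in $F$, and that $F(q)$ and $F(q')$ are linearly disjoint over $F$. If $\langle q,q'\rangle=0$, then $E_F(q)\perp E_F(q')$.*

**Proof:** Part (a) follows from the linear independence of the $\theta_\alpha$.

For (b), form the matrix with columns $\pi(v_\alpha)$. Its rows express the entries of $\pi(q)$ in the basis $\theta_1,\dots,\theta_s$. Its rank over $F$ is therefore $\dim_F\pi(q)$, and its rank over $\mathbb R$ is the same.

For (c), expand
$$0=\langle q,q'\rangle=\sum_{\alpha,\beta}\theta_\alpha\theta'_\beta\,\langle v_\alpha,v'_\beta\rangle .$$
The inner products on the right belong to $F$, and the products $\theta_\alpha\theta'_\beta$ are linearly independent over $F$. So all these inner products vanish. ∎

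**Proof of Theorems 4.1 and 4.2:** Let $N$ be an orthonormal null basis. For $i\in C$, let $N_i$ be its $i$-th row, with support $T_i$, and put $d_i=|T_i|$. Let $G$ be the principal submatrix of $(AA^T)^{-1}$ on the $r$ given rows. It is positive definite. By (2), the vectors
$$q_i=(N_i,a_i),\qquad i\in C,$$
are mutually orthogonal for the inner product (3).

Put
$$\lambda=\ln\frac{\tau}{\rho r^2}>0,\qquad x=\frac{e^\lambda}{(1+\lambda)^3}.$$
Both theorems follow from the inequality
$$\sum_{i\in C}d_i\ge\tau(\ln x-3). \tag{6}$$
We have $\ln x\le\lambda$. So we may assume that $x>1$ and $\sum_id_i\le\tau\lambda$, since otherwise (6) is immediate.

Let $U=\{i\in C:d_i\le r\lambda\}$. Apply Lemma 4.4 to the vectors $q_i$, $i\in U$. Take $F_0$ to be the field generated by the entries of $G$, and take
$$D_i=d_i+w_i,\qquad D=r(1+\lambda),\qquad\Delta=\rho r\lambda(1+\lambda)^2 .$$
We have $\operatorname{td}F_0\le r^2$ and $\sum_iD_i\le\tau(1+\lambda)$. So the resulting field $F$ satisfies
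$$\rho\operatorname{td}F\le\rho r^2+\frac\tau\lambda=\tau e^{-\lambda}+\frac\tau\lambda\le\frac{2\tau}\lambda .$$
By Lemma 4.3,
$$\sum_{i\in U}\dim_Fa_i\ge\sum_{i\in U}w_i-\frac{2\tau}\lambda. \tag{7}$$
The number $c$ of classes is at most $\Delta+1\le\rho r(1+\lambda)^3$. Hence $crx\le\rho r^2e^\lambda=\tau$.

By Lemma 4.5, the subspace $E_F(q_i)$ lies in $\mathbb R^{T_i}\oplus\mathbb R^r$, and its projection to $\mathbb R^r$ has dimension $\dim_Fa_i$. Within each class these subspaces are mutually orthogonal. Apply Lemma 3.1 to each class, add the results, and use (7):
$$\sum_{i\in U}d_i\;\ge\;\Bigl(\sum_{i\in U}w_i-\frac{2\tau}\lambda\Bigr)\ln x-crx\;\ge\;\Bigl(\sum_{i\in U}w_i\Bigr)\ln x-3\tau .$$
Every $i\in C\setminus U$ has $d_i>r\lambda\ge w_i\ln x$. Adding these inequalities gives (6). ∎

The proof uses $N$ only through (2). The bounds therefore also hold for every real factorization $NN^T$ of the orthogonal projector onto the null space, with any number of columns.

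**Corollary 4.6.** *Every dense generic matrix satisfies (1). If $n\ge2t$, its optimum is $\Theta(nt\log(n/t))$, with absolute constants.*

**Proof:** Apply Theorem 4.1 to all the columns, and use Theorem 2.2(a). This gives (1), and it gives the stated order once $n/t$ exceeds an absolute constant. In the remaining range, every nonzero null vector has at least $t+1$ nonzeros, so $\operatorname{opt}(A)\ge(t+1)(n-t)\ge nt/2$. ∎

**Corollary 4.7.** *The constructions of Section 2 give at most $(1/\ln2+o(1))\operatorname{opt}(A)$ nonzeros in each of these cases:*

(a) *$A$ is dense and generic, and $n/t\to\infty$;*

(b) *$A$ is generic with any pattern that has no zero column, $n\to\infty$, and $t^2=o(\log n)$;*

(c) *$A$ is as in Theorem 4.2, $n\to\infty$, and $t=n^{o(1)}$.*

**Proof:** Cases (a) and (c) follow by comparing Theorem 2.2(a) with Theorems 4.1 and 4.2. In case (b) we have $n\le\tau\le nt$. Theorem 4.1 then gives the lower bound $(1-o(1))\tau\ln n$, and Theorem 2.2(c) gives the upper bound $(1+o(1))\tau\log_2n$. ∎

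## 5. A Merging Rule from Free Lie Algebras

When $t=1$ the binary logarithm is correct, so the natural logarithm in Theorem 4.1 might seem to be a loss in the proof. We now construct the configurations that attain it for large $t$.

A *merger* of size $t$ and arity $L\ge2$ consists of a matrix
$$B=(\,B_1\ \cdots\ B_L\,)$$
with nonsingular $t\times t$ blocks, together with an orthogonal null basis $Z$ of $B$. A column of $Z$ *meets* block $b$ if it has a nonzero in a position belonging to $B_b$. The *cost* of the merger is the number of pairs (column of $Z$, block that it meets).

Repeated use of a merger of cost $\gamma tL$ will give about $\gamma\,nt\log_L(n/t)$ nonzeros. Halving corresponds to $L=2$ and $\gamma=1$, so we improve on it whenever $\gamma<\log_2L$.

Here is an example with $t=2$ and $L=3$, written without normalizing $Z$:
$$B=\left(\begin{array}{rr|rr|rr}1&1&-1&0&-1&0\\0&1&0&1&-1&-1\end{array}\right),\qquad
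Z^T=\left(\begin{array}{rr|rr|rr}1&0&1&0&0&0\\0&1&0&0&1&0\\0&0&0&1&0&1\\1&-1&-1&1&1&-1\end{array}\right).$$
The cost is $2+2+2+3=9$, so $\gamma=3/2<\log_23$. Each of the three pairs of blocks supports a basis vector. This cannot happen when whole blocks are merged in pairs.

The example is the case $L=3$ of the next theorem. Let $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 5.1.** *(Harmonic Merger Theorem) For every $L\ge2$, there is a merger of arity $L$ and size $t=(L-1)!$ whose cost is at most $tLH_{L-1}$.*

**Proof:** Let $z_1,\dots,z_L$ be noncommuting variables, and write $[u,v]=uv-vu$. For a nonempty set $S\subseteq\{1,\dots,L\}$, let $\mathcal L(S)$ be the real span of the iterated brackets that use each $z_j$, $j\in S$, exactly once. Abbreviate
$$[u_1,u_2,\dots,u_s]=[\cdots[[u_1,u_2],u_3],\dots,u_s].$$

Fix $b\in S$, and let $s=|S|$. The $(s-1)!$ brackets $[z_b,z_{j_2},\dots,z_{j_s}]$, where $j_2,\dots,j_s$ is an ordering of $S\setminus\{b\}$, form a basis of $\mathcal L(S)$. We recall the reason. By antisymmetry, any bracket can be written as $\pm[z_b,u_2,\dots,u_k]$, where the $u_j$ are variables or brackets. The Jacobi identity
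$$[y,[u,v]]=[y,u,v]-[y,v,u]$$
then reduces each $u_j$ to single variables. So these brackets span. They are independent because the only word beginning with $z_b$ in the expansion of $[z_b,z_{j_2},\dots,z_{j_s}]$ is $z_bz_{j_2}\cdots z_{j_s}$.

Identify $\mathcal L(\{1,\dots,L\})$ with $\mathbb R^t$. Give $B$ one column $[z_{\sigma_1},\dots,z_{\sigma_L}]$ for each permutation $\sigma$. Let $B_b$ consist of the columns with $\sigma_1=b$. By the preceding paragraph, each block is nonsingular.

The blocks group permutations by their first letter. We apply the Tree Lemma to a tree that groups them by their last letters. For $1\le s\le L$, a node at level $s$ consists of the $s!$ permutations with a given suffix $(\sigma_{s+1},\dots,\sigma_L)$. There are $L!/s!$ such nodes. For $s\ge2$, each has $s$ children, obtained by fixing $\sigma_s$ as well.

Consider a node at level $s$, and let $S$ be the set of letters absent from its suffix. Its columns lie in the image of $\mathcal L(S)$ under the linear map
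$$u\mapsto[u,z_{\sigma_{s+1}},\dots,z_{\sigma_L}],$$
so their rank is at most $(s-1)!$. For any $b\in S$, the node contains $(s-1)!$ columns of the nonsingular block $B_b$. Its rank is therefore exactly $(s-1)!$.

The leaves contribute no null vectors. A node at level $s\ge2$ contributes
$$s\,(s-2)!-(s-1)!=(s-2)!$$
null vectors, and these can meet only the $s$ blocks indexed by $S$. The cost is at most
$$\sum_{s=2}^L\frac{L!}{s!}\,(s-2)!\;s=L!\sum_{s=2}^L\frac1{s-1}=tLH_{L-1}.$$
∎

The bracket basis is classical; see Reutenauer (1993). The space of dimension $(s-2)!$ that appears at each node is known in representation theory as the Whitehouse module (Robinson and Whitehouse (1996)). Only its dimension is needed here.

**Corollary 5.2.** *There is a merger of size $t$, arity $L$, and cost at most $\gamma tL$ in each of these cases:*

(a) *$L\ge2$, $L!\le t$, and $\gamma=\ln L+2$;*

(b) *$L=3$, $t\ge2$, and $\gamma=14/9$.*

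**Proof:** Two mergers $B',B''$ of the same arity combine into one with blocks $\operatorname{diag}(B'_b,B''_b)$. Their sizes add, and so do their costs. The matrix $(1\ \cdots\ 1)$ gives a merger of size one and cost at most $L^2$. For $L=3$, the null vectors $(1,-1,0)$ and $(1,1,-2)$ give cost 5.

Combine as many copies of the merger in Theorem 5.1 as fit in size $t$, and fill the remainder with mergers of size one. In case (a) the cost is at most
$$tLH_{L-1}+(L-1)!\,L^2\le tL(H_{L-1}+1)\le tL(\ln L+2).$$
In case (b) it is at most $9t/2$ for even $t$, and at most $(9t+1)/2$ for odd $t\ge3$. Both are at most $14t/3$. ∎

## 6. Generic Matrices that Attain the Bound

**Theorem 6.1.** *(Sharpness Theorem)*

(a) *For every $\varepsilon>0$ there is an $M$ with the following property. If $t\ge M$ and $n/t\ge M$, then*
$$\operatorname{opt}(A)\le(1+\varepsilon)\,nt\ln(n/t)$$
*for all $A$ in a nonempty open set of $t\times n$ matrices.*

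(b) *There is an absolute constant $M_0$ with the following property. If $t\ge2$ and $n/t\ge M_0$, then*
$$\operatorname{opt}(A)\le0.99\,nt\log_2(n/t)$$
*for all $A$ in a nonempty open set of $t\times n$ matrices.*

The mergers of Section 5 rely on exact linear dependences, which a perturbation would destroy. We overcome this by letting neighboring groups of columns share a few columns. Rotations of the shared columns restore the required Gram matrices exactly.

We use the following elementary fact twice. If real matrices $P,Q$ have the same dimensions and $PP^T=QQ^T$, then $Q=PO$ for some orthogonal matrix $O$.

**Lemma 6.2.** *Suppose there is a merger of size $t$, arity $L$, and cost at most $\gamma tL$. Let $K\ge3$ and $n\ge KLt$. Then all matrices in a nonempty open set of $t\times n$ matrices have rank $t$ and satisfy*
$$\operatorname{opt}(A)\le\Bigl(1+\frac5K\Bigr)\,nt\,\bigl(KL+\gamma\log_L(n/t)\bigr).$$

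**Proof:** Let $(B,Z)$ be the merger. Replacing $B$ by $(BB^T)^{-1/2}B$ preserves its null space and the nonsingularity of its blocks. So we may assume that $\sum_bB_bB_b^T=I$. Then $(\,B^T\ \ Z\,)$ is an orthogonal matrix.

*The target Gram matrices.* Let $p=L^h$ be the largest power of $L$ that is at most $n/(Kt)$. Then $h\ge1$ and
$$Kt\le n/p<KLt.$$
Consider the complete $L$-ary tree of depth $h$, whose nodes are words in the letters $1,\dots,L$. To the word $v=b_1\cdots b_l$ assign the nonsingular matrix
$$C_v=B_{b_1}\cdots B_{b_l},$$
and assign $I$ to the root. Number the leaves $1,\dots,p$, and put $G_v=C_vC_v^T$ for each leaf $v$. These matrices are positive definite, and $\sum_{v=1}^pG_v=I$.

*The open set.* Partition the $n$ column indices into sets
$$X_1,\,Y_1,\,X_2,\,\dots,\,Y_{p-1},\,X_p.$$
Each $Y_v$ has $2t$ elements, and the $X_v$ have sizes as equal as possible. Since $n\ge3tp$, we have $t\le|X_v|\le n/p+1$. Take $Y_0$ and $Y_p$ to be empty. Then each set $Y_{v-1}\cup X_v\cup Y_v$ has size at most
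$$s=(1+5/K)\,n/p .$$

For a matrix $A$ with $AA^T=I$, write $\Gamma(S)=A_SA_S^T$. For $0\le v\le p$, define
$$\Theta_v=\sum_{u=1}^{v}\bigl(G_u-\Gamma(X_u)-\Gamma(Y_{u-1})\bigr).$$
Then $\Theta_0=\Theta_p=0$, and for $1\le v\le p$,
$$\bigl(\Gamma(Y_{v-1})-\Theta_{v-1}\bigr)+\Gamma(X_v)+\Theta_v=G_v. \tag{8}$$

Let $\mathcal O$ be the set of matrices $A$ of rank $t$ whose normalization $(AA^T)^{-1/2}A$ makes both $\Theta_v$ and $\Gamma(Y_v)-\Theta_v$ positive definite for $1\le v<p$. This set is open.

To see that it is nonempty, take a small $\delta>0$ and choose the columns so that
$$\Gamma(Y_v)=2\delta I\quad(1\le v<p),\qquad\Gamma(X_v)=G_v-k_v\delta I\quad(1\le v\le p).$$
Here $k_1=k_p=1$, and $k_v=2$ otherwise. This choice is possible because the right sides are positive definite and each set has at least $t$ columns. It gives $AA^T=I$ and $\Theta_v=\delta I$ for $1\le v<p$.

Now fix any $A\in\mathcal O$. Normalization preserves the null space, so assume that $AA^T=I$.

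*The leaves.* For $1\le v<p$, the two $t\times2t$ matrices
$$A_{Y_v}\qquad\text{and}\qquad\bigl(\,\Theta_v^{1/2}\quad(\Gamma(Y_v)-\Theta_v)^{1/2}\,\bigr)$$
have the same product with their transposes. Choose an orthogonal matrix $O_v$ such that $A_{Y_v}O_v$ equals the second matrix. Regard the columns of $O_v$ as vectors in $\mathbb R^n$ supported in $Y_v$.

Let $W_v$ have as its columns the last $t$ columns of $O_{v-1}$, the coordinate vectors of $X_v$, and the first $t$ columns of $O_v$. The first of these three parts is omitted for $v=1$, and the last for $v=p$. Together the columns of $W_1,\dots,W_p$ form an orthonormal basis of $\mathbb R^n$. By (8),
$$(AW_v)(AW_v)^T=C_vC_v^T .$$
So multiplication of $W_v$ on the right by a suitable orthogonal matrix gives a matrix $(\,U_v\ \ N_v\,)$ with
$$AU_v=C_v,\qquad AN_v=0 .$$
Its columns are all supported in $Y_{v-1}\cup X_v\cup Y_v$. Put the columns of $N_v$ into the null basis. Over all leaves, these are $n-pt$ vectors with at most $ns$ nonzeros in total.

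*The internal nodes.* We work upward through the tree. Suppose each child $vb$ of a node $v$ has been given an $n\times t$ matrix $U_{vb}$ with $AU_{vb}=C_vB_b$. Let
$$U=(\,U_{v1}\ \cdots\ U_{vL}\,),$$
so that $AU=C_vB$. Replace these columns by the columns of $U_v=UB^T$ and of $UZ$. This is an orthogonal change of basis, and
$$AU_v=C_v,\qquad AUZ=0 .$$
Put the columns of $UZ$ into the null basis. After the root has been processed, we have an orthonormal basis of $\mathbb R^n$ in which all but $t$ vectors are null vectors. These null vectors form an orthogonal null basis of $A$.

*The count.* Let $v$ have depth $l<h$. Each of its children has $L^{h-l-1}$ leaves at or below it, so $U_{vb}$ has at most $sL^{h-l-1}$ nonzero rows. By the definition of cost,
$$|UZ|\le\gamma tL\cdot sL^{h-l-1}.$$
The $L^l$ nodes of depth $l$ therefore contribute at most $\gamma tps$ nonzeros. The whole basis has at most
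$$ns+h\gamma tps\le\Bigl(1+\frac5K\Bigr)\,nt\,(KL+\gamma h)$$
nonzeros, and $h\le\log_L(n/t)$. ∎

**Proof of Theorem 6.1:** Write $\lambda=\ln(n/t)$.

(a) Let $L$ be the largest integer with $L!\le t$ and $L^3\le\lambda$, and take $K=L$. Then $L\to\infty$ as $t$ and $n/t$ tend to infinity, and the hypotheses of Lemma 6.2 eventually hold. With Corollary 5.2(a), that lemma gives
$$\operatorname{opt}(A)\le\Bigl(1+\frac5L\Bigr)\Bigl(1+\frac2{\ln L}+\frac1L\Bigr)\,nt\lambda .$$

(b) Take $L=3$ and $K=\sqrt\lambda$, and use Corollary 5.2(b). Divided by $nt\log_2(n/t)$, the bound of Lemma 6.2 depends only on $n/t$. As $n/t\to\infty$ it tends to
$$\frac{14}{9\log_23}<0.982 .$$
∎

Every nonempty open set of matrices contains dense generic ones. Combining Theorem 6.1 with (1) and Theorem 2.2 gives our final result.

**Corollary 6.3.** *As $t\to\infty$ and $n/t\to\infty$, the minimum of $\operatorname{opt}(A)$ over dense generic $t\times n$ matrices is*
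$$(1+o(1))\,nt\ln(n/t).$$
*In the same limit, the worst approximation ratio of the halving algorithm over these matrices tends to $1/\ln2$. For every fixed $t\ge2$, that worst ratio exceeds $1.01$ for all sufficiently large $n$.* ∎

## 7. Conclusions

For every dense generic matrix with $n\ge2t$, orthogonality increases the size of a sparsest null basis by a factor of order $\log(n/t)$. The strategy suggested by Coleman and Pothen comes within a factor $1/\ln2+o(1)$ of the optimum as $n/t$ grows. It has the right leading constant on all dense generic matrices only when $t=1$. For large $t$, the least leading constant is set by the natural logarithm, which enters the lower bound through random sampling and the construction through a harmonic sum.

Three questions remain open.

First, the open sets of Section 6 are specially constructed. For $t\ge2$, we do not know whether some other generic matrices, such as those with independent Gaussian entries, require $(1-o(1))\,nt\log_2(n/t)$ nonzeros.

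Second, we have not determined the least leading constant for fixed $t\ge2$. In units of $nt\ln(n/t)$, it lies between $1$ and $14/(9\ln3)$, and it tends to $1$ as $t$ grows.

Third, Theorem 4.1 applies to a large sparse matrix through its wide blocks, those with $\tau$ much larger than $r^2$. It gives no information when there are no such blocks, as in matrices arising from meshes. We do not solve (ONSP) for those patterns.
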